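# Learning Token-Level Routers from Text: An Affine-Independence Dichotomy for Linear Softmax Gates under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level collaboration methods such as FusionRoute train a linear router over frozen experts. The training text does not say which expert should produce each token. We ask when such a router can be learned efficiently, assuming that the text comes from a linear router over fixed features, with weights of unrestricted size.

For softmax gates over any fixed tuple of distinct, context-independent experts, we give a complete answer under the Learning with Errors (LWE) assumption: polynomial-time learning is possible **if and only if the experts are affinely independent**.

The algorithm is unconditional. It extends to context-dependent experts at a cost polynomial in a condition number, and it works for every pair of experts. The lower bound covers every efficient learner, whatever architecture it outputs, and it extends to argmax gates when one expert is a mixture of others. With three experts, a linear router can have value 1 while polynomial-time learning from its demonstrations reaches only $o(1)$.

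Finally, an additive logit on the teacher's side removes the barrier. For any fixed number of pairwise separated experts, perturbing one token per demonstration by a small logit restores polynomial-time learning.

## 1 Introduction

Specialized language models can be combined by choosing one of them at each decoding step (Shen et al., 2024; Chakraborty et al., 2025). In FusionRoute (Xiong et al., 2026), a linear layer on a hidden state makes this choice, and a complementary logit is added to the chosen expert's output. The layer is fitted to demonstrations, which contain tokens but no routing decisions.

Xiong et al. analyze what an ideal router can achieve. If some expert is nearly optimal at every prefix, that router is nearly optimal. Under weaker coverage, routing from value observations can fail. This leaves open whether training can find a good router when one exists:

> *For which experts can a token-level router be learned efficiently from text alone?*

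The answer depends on whether two disjoint groups of experts have a common mixture. Such a coincidence lets a router make decisions that determine whether its response is correct, while no efficient observer can detect them.

Throughout, the teacher is a linear router over known features and experts. No margin, weight bound or distributional condition is imposed. Our contributions are the following.

- **An algorithm.** PeelRoute learns any softmax or argmax router in time polynomial in the problem size and a condition number of the experts. For two experts this number is always 1 (Theorem 4.1).
- **A matching barrier.** Under LWE, every affine dependence among distinct, context-independent experts makes softmax routers hard to learn (Theorem 4.2). This gives the dichotomy (Theorem 4.5). For argmax routers, the dichotomy holds for up to three experts.
- **Coverage does not imply learnability.** Under LWE, efficient learning from demonstrations can lose almost all of the value with three experts, even when the global coverage assumption of Xiong et al. holds exactly (Corollary 4.3).
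- **A computational benefit of logit addition.** Suppose the learner may add one small logit vector while each demonstration is generated. Then pairwise separation suffices for any fixed number of experts (Theorem 4.6).

**Related Works.** The closest result is due to Diakonikolas, Ma, Ren and Tzamos (2025). They prove a superpolynomial statistical-query lower bound for multiclass linear classification when one row of the noise matrix is a mixture of the others. Our lower bound covers all algorithms under LWE and reaches $2^{d^{\Omega(1)}}$ in dimension $d$ under subexponential LWE. For softmax gates it covers every affine dependence among distinct experts. Appendix A gives further comparisons and credits.

## 2 Preliminaries

**Decoding.** A prompt $x$ is drawn from a distribution $\rho$ on a finite set. A response has $T$ tokens from a finite vocabulary $\mathcal Y$, and the state at step $t$ is $s_t=(x,y_{<t})$. A policy $\pi$ induces a law $P^\pi$ on prompt–response pairs. We measure error in total variation (TV), which bounds the value gap for every total reward in $[0,1]$.

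**Routers.** There are $n\ge2$ frozen experts $\pi_1,\dots,\pi_n$ and a feature map $\phi(s)\in\mathbb Q^d$ whose first coordinate is 1. Features and expert probabilities are rationals of at most $b$ bits. The teacher is

$$\pi^*(\cdot\mid s)=\sum_{i=1}^n\lambda_i(s)\,\pi_i(\cdot\mid s),\qquad \lambda(s)=\operatorname{softmax}(W\phi(s)),$$

for an unknown $W\in\mathbb R^{n\times d}$. It draws an expert from the gate $\lambda(s)$ and then draws a token from that expert.

An *argmax router* selects the highest score, with ties going to the smallest index. It is the limit, as $K\to\infty$, of the softmax routers with scores $K^2W_i\cdot\phi-Ki$. Experts are *context-independent* if their distributions do not depend on $s$.

**Learners.** A learner receives independent demonstrations from $P^{\pi^*}$ and can evaluate $\phi$ and the experts. It may output any policy $\hat\pi$. Its running time includes the time to sample one response from $\hat\pi$. Polynomial time means polynomial in $d,n,b,T,|\mathcal Y|$ and the inverse accuracy, with no dependence on $\|W\|$.

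**Geometry of the experts.** At a state $s$, let $\operatorname{diam}(s)$ and $\operatorname{gap}(s)$ be the largest and smallest TV distance between two experts. Define

$$\operatorname{sep}(s)=\min\Big\{\Big\|\sum_i a_i\pi_i(\cdot\mid s)\Big\|_1:\ \sum_i a_i=0,\ \|a\|_1=1\Big\}.$$

This is the smallest TV distance between mixtures of two disjoint groups of experts. It is positive exactly when the experts are affinely independent. We call $\operatorname{diam}/\operatorname{sep}$ the *condition number*, with $0/0=1$. For two experts, $\operatorname{sep}=\operatorname{diam}$.

**LWE.** An LWE sample with secret $\theta$ is $(a,\langle a,\theta\rangle+e\bmod q)$, where $a$ is uniform in $\mathbb Z_q^m$. The errors and the coordinates of $\theta$ are independent draws from a distribution on $\{-m,\dots,m\}$, such as a truncated discrete Gaussian. This is the usual short-secret form (Regev, 2009; Applebaum et al., 2009).

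**Assumption 2.1 (LWE).** For every constant $r$, there are a modulus $q(m)\in[m^r,2^m]$ and an error distribution for which every polynomial-time algorithm distinguishes LWE samples from uniform ones with advantage $o(1)$.

*Subexponential LWE* states that for some $c\in(0,1)$, some $q\in[2^{m^c},2^m]$ and some error distribution, algorithms running in time $2^{m^c}$ have advantage at most $2^{-m^c}$.

## 3 PeelRoute

### 3.1 Overall Design

PeelRoute converts each observed token into an unbiased signal for the hidden gate. It then learns the relative probability of each pair of experts and merges the pairwise estimates. At inference it computes a gate from the features and calls one expert per token.

The main difficulty is that scores may live on exponentially many scales, so sampling noise at one scale can hide the signal at another. We repeatedly rescale the features, fit a region on which the gate is either almost deterministic or has bounded scores, and remove that region.

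### 3.2 Training PeelRoute

Let $\mu$ be the law of the state at a uniformly random position of a demonstration. We use one position from each demonstration.

#### 3.2.1 Signal Phase

At a state $s$, solve the linear program

$$\max\ \omega\quad\text{subject to}\quad \sum_y\pi_j(y\mid s)\,z_i(y)=\omega\,\mathbf 1\{i=j\},\qquad |z_i(y)|\le1. \tag{1}$$

Call its value $\omega(s)\in[0,1]$. Evaluating the solution at the teacher's token gives a vector with

$$z\in[-1,1]^n,\qquad \mathbb E[z\mid s]=\omega(s)\lambda(s). \tag{2}$$

The remaining phases use only (2), and do not need to know $\omega$.

#### 3.2.2 Pairwise Phase

Fix $i<j$ and an accuracy $\eta\in(0,1)$. Put $a_+=\omega\lambda_i$, $a_-=\omega\lambda_j$ and $\sigma(u)=1/(1+e^{-u})$. Then

$$a_+=(a_++a_-)\,\sigma\big((W_i-W_j)\cdot\phi\big). \tag{3}$$

We estimate this sigmoid by a list of rules, each consisting of a region and a prediction. The first region containing $\phi(s)$ determines $r_{ij}(s)$. Uncovered states receive $1/2$.

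**Algorithm 1 (Peeling).** Set $\tau=\eta/(128d^{5/2})$ and repeat the following steps.

1. Estimate the uncovered mass to within $\eta/3$, and stop if the estimate is at most $2\eta/3$. Otherwise let $\mu'$ be $\mu$ conditioned on being uncovered.
2. Apply Lemma B.1 to $\mu'$. It returns a subspace $V$ and linear coordinates $v$ on $V$. Write $\bar v=v/\|v\|_2$, $L=\{\phi\in V:\|v\|_2\le1\}$ and $H=\{\phi\in V:\|v\|_2\ge1\}$.
3. On each facet of the cube $\|w\|_\infty\le1$, minimize
$$F(w)=\mathbb E_{\mu'}\Big[\mathbf 1_H\big(a_+(-w\cdot\bar v)_++a_-(w\cdot\bar v)_+\big)\Big]$$
to accuracy $\tau$, and estimate the resulting value to within $\tau$. If some estimate is at most $3\tau$, use that $w$ to append the region $\{\phi\in H:|w\cdot\bar v|\ge1/(2\sqrt d)\}$ with prediction $\mathbf 1\{w\cdot v>0\}$.
4. If no estimate is at most $3\tau$, minimize
$$G(w)=-\mathbb E_{\mu'}\Big[\mathbf 1_L\big(a_+\log\sigma(w\cdot v)+a_-\log\sigma(-w\cdot v)\big)\Big]$$
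over $\|w\|_\infty\le1/\tau$ to accuracy $\tau^2$. Append the region $L$ with prediction $\sigma(w\cdot v)$.

Both objectives are convex. We minimize them by stochastic subgradient descent on fresh samples, replacing $(a_+,a_-)$ by $(z_i,z_j)$.

#### 3.2.3 Merging Phase

Set $r_{ji}=1-r_{ij}$. The learned gate solves the linear program

$$\hat\lambda(s)\in\arg\min_{p}\ \sum_{i\ne j}\big|p_i-r_{ij}(s)(p_i+p_j)\big| \tag{4}$$

over probability vectors $p$. The output policy is $\hat\pi=\sum_i\hat\lambda_i\pi_i$.

## 4 Theoretical Analysis

### 4.1 Learning with Well-Conditioned Experts

**Theorem 4.1.** Let the teacher be a linear softmax or argmax router over arbitrary experts. For any $\kappa\ge1$ and $\varepsilon\in(0,1)$, PeelRoute runs in time $\operatorname{poly}(d,n,b,T,|\mathcal Y|,\kappa,1/\varepsilon)$ and achieves

$$\mathbb E\,\mathrm{TV}(P^{\pi^*},P^{\hat\pi})\le\varepsilon+\mathbb E_{\pi^*}\sum_{t=1}^T\operatorname{diam}(s_t)\,\mathbf 1\{\operatorname{diam}(s_t)>\kappa\operatorname{sep}(s_t)\}.$$

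The last term vanishes when the condition number is always at most $\kappa$. In particular, it vanishes for any two experts with $\kappa=1$.

The proof is in Appendix B.1. The experts may be arbitrarily close to one another, since only the shape of their configuration matters.

### 4.2 Limitations of Learning from Routed Text

Call context-independent experts *confounded* if there are disjoint sets $I,J\subseteq[n]$ and positive probability weights $\alpha,\beta$ such that

$$\sum_{i\in I}\alpha_i\pi_i=\sum_{j\in J}\beta_j\pi_j=:\bar\pi, \tag{5}$$

and $I$ contains two different distributions. Since the experts are rational, the weights can be taken rational.

**Theorem 4.2.** Fix confounded experts.

1. Under Assumption 2.1, for every polynomial-time learner there is a sequence of linear softmax teachers, with $d\to\infty$ and $b,T\le\operatorname{poly}(d)$, on which $\mathbb E\,\mathrm{TV}(P^{\pi^*},P^{\hat\pi})=1-o(1)$.
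2. Under subexponential LWE, there is $c'>0$ such that every learner running in time $2^{d^{c'}}$ has expected error at least $1-2^{-d^{c'}}$ on such a sequence.

If $|J|=1$, both statements also hold for argmax teachers.

Appendix B.2 gives the quantitative reduction. LWE samples lie in thin parallel slabs perpendicular to a secret direction. We encode the selected expert by a tiny shift in that direction, and we dilate the sample by a random factor. The dilation erases the shift on every slab except the one through the origin.

On that central slab, the router reads the shift and selects an expert in $I$. Elsewhere the token has law $\bar\pi$, which the router reproduces using $J$. Without the secret, the tokens look independent of the prompt.

The obstacle is computational. The hard family has $2^{O(m\log m)}$ members, where $d=\Theta(m^2)$. With unlimited time, minimum-distance selection learns it from polynomially many demonstrations (Devroye and Lugosi, 2001).

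The *global coverage assumption* of Xiong et al. requires, at every state, an expert whose expected optimal $Q$-value is within $\Delta$ of the optimal value.

**Corollary 4.3.** Suppose Assumption 2.1 holds. On $\mathcal Y=\{0,1,2\}$, take

$$\pi_1=(1,0,0),\qquad\pi_2=(0,1,0),\qquad\pi_3=\Big(\tfrac{1-\zeta}2,\tfrac{1-\zeta}2,\zeta\Big),$$

where $\zeta=\zeta(d)\in[0,1)$ is a rational computable in time $\operatorname{poly}(d)$. For every polynomial-time learner using $N$ demonstrations, there is a sequence of argmax teachers and terminal rewards in $\{0,1\}$ such that:

- global coverage holds with $\Delta=0$;
- the teacher has value 1;
- the learner has expected value at most $\zeta NT+o(1)$.

At $\zeta=0$, this rules out every efficient way of training a router and a complementary generator from the demonstrations. That includes preference training on pairs that the learner constructs itself. It does not cover outside reward or preference feedback.

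For $\zeta>0$, the condition number $\kappa$ lies in $[1/\zeta,2/\zeta]$. A polynomial-time learner therefore needs $\Omega(\kappa)$ training tokens to reach constant value.

The reduction also strengthens the known lower bound for classification.

**Corollary 4.4.** Consider three-class linear classification in $\mathbb R^d$ with the known noise matrix whose rows are $(0.6,0,0.4)$, $(0,0.6,0.4)$ and $(0.3,0.3,0.4)$. For some constant $c>0$, distribution-free learning to error $\mathrm{opt}+c/d$ is impossible in polynomial time under Assumption 2.1. Under subexponential LWE, it requires time $2^{d^{\Omega(1)}}$.

### 4.3 The Dichotomy

**Theorem 4.5.** Suppose Assumption 2.1 holds, and fix pairwise distinct, context-independent experts. Linear softmax routers over them can be learned from demonstrations in polynomial time if and only if the experts are affinely independent. For at most three experts, the same holds for argmax routers.

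*Proof.* Independent experts have a finite condition number, so Theorem 4.1 applies.

Otherwise, split an affine dependence into its positive and negative parts and normalize them. This gives (5). The experts are distinct, so one side contains at least two of them. Call that side $I$ and apply Theorem 4.2. If $n\le3$, then $|J|=1$. ∎

### 4.4 Benefits of a Complementary Logit

A *probed demonstration* runs the teacher up to a position chosen by the learner. The learner sees the prefix and supplies a vector $u\in\mathbb R^{\mathcal Y}$. The teacher selects an expert $i$ as usual and emits one token with probability proportional to $\pi_i(y\mid s)e^{u(y)}$. The selected index stays hidden.

This is FusionRoute's select-then-add rule, applied during data collection. For an argmax teacher it is an ordinary logit bias.

**Theorem 4.6.** Let the teacher be a linear softmax or argmax router over arbitrary experts, and let $\gamma,\delta,\varepsilon\in(0,1]$. There is a learner using probed demonstrations with $\|u\|_\infty\le\delta$ that achieves

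$$\mathbb E\,\mathrm{TV}(P^{\pi^*},P^{\hat\pi})\le\varepsilon+\mathbb E_{\pi^*}\sum_{t=1}^T\operatorname{diam}(s_t)\,\mathbf 1\{\operatorname{gap}(s_t)<\gamma\}$$

in time $\operatorname{poly}\big(d,b,T,|\mathcal Y|,1/\varepsilon,(n/(\gamma\delta))^n\big)$.

The proof is in Appendix B.3. Each expert is renormalized by a different amount after the logit is added, and these normalizers destroy affine dependence. Thus every hard case of Theorem 4.5 becomes polynomial-time learnable, even with inverse-polynomially small probes.

## 5 Conclusion

For distinct, context-independent experts and under LWE, affine independence determines whether linear softmax routers can be learned efficiently from text. Two experts are always tractable, three can be intractable, and a small logit added during data collection removes the barrier.

Three questions remain. We do not classify argmax routers over four or more affinely dependent experts when none is a mixture of the others. The dichotomy excludes repeated experts, where learning includes the problem of learning an intersection of two halfspaces (see Alman et al., 2026). Finally, the hard teachers have large weights, so we do not rule out algorithms whose running time is polynomial in $\|W\|$.

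## A Related Works

### A.1 Multi-LLM Collaboration

Shen et al. (2024) treat the choice of model as a latent variable and optimize marginal likelihood. Collab (Chakraborty et al., 2025) uses an external reward, which lies outside our demonstration model. The impossibility result of Xiong et al. (2026) concerns the information available to a value-based router. Ours concerns computation, and it applies to learners with a complementary generator as well.

Makkuva et al. (2019) learn mixtures of unknown experts under Gaussian inputs. Here the experts are known and the inputs are arbitrary. Carlini et al. (2024) use logit biases to extract a model's output layer. Our probes instead reveal information about a latent gate from one sampled token per prefix.

### A.2 Learning from Noisy Labels

An argmax router over context-independent experts is a linear classifier observed through a noisy channel. The binary case is tractable by Blum et al. (1998). Inverting a known channel is standard (van Rooyen and Williamson, 2018), as is using indirect labels to simulate statistical queries (Fotakis et al., 2021).

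Rescaling and removing regions comes from the halfspace literature, particularly Diakonikolas, Kane and Tzamos (2021). Equation (4) is a version of pairwise coupling (Wu et al., 2004). Diakonikolas, Iakovidis and Ma (2026) also use pairwise learners, under Gaussian inputs. PeelRoute combines these ideas with a split by feature norm, which lets it handle softmax gates with unrestricted weights.

The idea of hiding two classes behind a third that imitates their mixture is due to Diakonikolas, Ma, Ren and Tzamos (2025). The slab geometry of LWE appears in Bruna et al. (2021), Diakonikolas, Kane, Manurangsi and Ren (2022), and Tiegel (2023). Hiding a small shift in wider noise is the standard flooding technique. Our reduction floods by dilation, so that only one slab remains informative and quadratic features suffice.

## B Theoretical Analysis

Irrational quantities and continuous random variables are computed to polynomially many bits. The resulting errors are absorbed in the stated tolerances. Region membership in Algorithm 1 is decided exactly by comparing squares of rationals.

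### B.1 Proof of Theorem 4.1

We use two published results.

**Forster decomposition** (Diakonikolas, Kane and Tzamos, 2021). Given a multiset $S$ of nonzero rational vectors in $\mathbb R^d$, one can compute in polynomial time a subspace $V$ of dimension $k\ge1$ and an invertible linear map $A:V\to\mathbb R^k$ with two properties. First, $V$ contains at least a $k/d$ fraction of $S$. Second, the vectors $A\phi/\|A\phi\|_2$, for $\phi\in S\cap V$, have second-moment matrix at least $I/(2k)$.

**Stochastic subgradient descent** (Nemirovski et al., 2009). Consider a convex function on a box of diameter $D$, with unbiased subgradient estimates of norm $O(1)$. It can be minimized to accuracy $\tau$, with probability $1-\delta$, in $\operatorname{poly}(D,1/\tau,\log(1/\delta))$ steps.

**Lemma B.1.** Given samples from a distribution $\mu'$ on nonzero vectors with $b$-bit entries, one can find $V$ and linear coordinates $v$ on $V$ in time $\operatorname{poly}(d,b,\log(1/\delta))$ such that, with probability $1-\delta$,

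$$\mu'(L)\ge\frac1{16d^2},\qquad \mu'\Big(\phi\in H:\ |w\cdot\bar v|\ge\frac{\|w\|_2}{2\sqrt d}\Big)\ge\frac1{16d^2}\quad\text{for every }w\ne0.$$

Here $L,H,\bar v$ are as in Algorithm 1.

*Proof.* Apply Forster decomposition to a sample $S$. Let $r_0$ be the $\lceil|S\cap V|/(8d)\rceil$-th smallest value of $\|A\phi\|_2$ on $S\cap V$, and put $v=A\phi/r_0$. At least a $1/(8d)$ fraction of $S\cap V$ lies in $L$, and at most that fraction lies outside $H$.

For a unit vector $w$, the quantity $(w\cdot\bar v)^2$ is at most 1 and has mean at least $1/(2d)$ on $S\cap V$. Hence it is at least $1/(4d)$ on a fraction at least $1/(4d)$ of these points. After intersecting with $H$, a fraction at least $1/(8d)$ remains. Both sets in the statement therefore contain at least a $1/(8d^2)$ fraction of $S$.

Each set is defined by at most three quadratic inequalities in $\phi$. Such sets form a class of VC dimension $O(d^2)$. With a polynomial-size sample, all their empirical and true masses agree to within $1/(16d^2)$ with probability $1-\delta$. ∎

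**Lemma B.2.** Let $\lambda$ be a linear softmax gate. Given independent pairs $(s,z)$ satisfying (2), with $s\sim\mu$ and any $\omega(s)\in[0,1]$, the pairwise and merging phases achieve

$$\mathbb E_\mu\big[\omega\,\|\hat\lambda-\lambda\|_1\big]\le4n^2\eta$$

with probability $1-\delta$, in time $\operatorname{poly}(d,n,b,1/\eta,\log(1/\delta))$.

*Proof.* The integrands of $F$ and $G$ are linear in $(a_+,a_-)$. By (2), substituting $(z_i,z_j)$ gives unbiased values and subgradients. The subgradient estimates have norm at most 2, because $\|\bar v\|_2=1$ and $\|v\|_2\le1$ on $L$.

Whenever a round proceeds, the uncovered mass is at least $\eta/3$, so rejection sampling from $\mu'$ is efficient. Divide the failure probability among the polynomially many subroutine calls, and suppose that all succeed.

**One round.** Define the error of a prediction $r$ as $e_r=|a_+-r(a_++a_-)|\le1$. We show that the appended region $U$ satisfies

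$$\mu'(U)\ge\frac1{16d^2},\qquad \mathbb E_{\mu'}[\mathbf 1_Ue_r]\le8\sqrt d\,\tau\le\eta\,\mu'(U). \tag{6}$$

The mass bound follows from Lemma B.1, since $\|w\|_2\ge1$ on every facet. The last inequality then follows from the choice of $\tau$.

If step 3 appends a rule, then $F(w)\le4\tau$. On $U$, the integrand of $F$ equals $e_r|w\cdot\bar v|\ge e_r/(2\sqrt d)$. This proves (6) in that case.

For the other case, define $w^*$ by $w^*\cdot v=(W_i-W_j)\cdot\phi$ on $V$. Suppose that $\|w^*\|_\infty\ge1/\tau$, and write $t=w^*\cdot v$. By (3), on $H$ the integrand of $F(w^*/\|w^*\|_\infty)$ equals

$$\frac{(a_++a_-)\,|t|\,\sigma(-|t|)}{\|w^*\|_\infty\|v\|_2}\le\tau.$$

Step 3 would then find a point of value at most $2\tau$ and accept. So reaching step 4 implies $\|w^*\|_\infty<1/\tau$, and $w^*$ is feasible there.

By (3), the excess loss $G(w)-G(w^*)$ is a weighted KL divergence between Bernoulli distributions. Pinsker's inequality and Cauchy–Schwarz give

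$$\tau^2\ge G(w)-G(w^*)\ge2\,\mathbb E_{\mu'}\big[\mathbf 1_L(a_++a_-)(\sigma(t)-r)^2\big]\ge2\big(\mathbb E_{\mu'}[\mathbf 1_Le_r]\big)^2.$$

This proves (6) for step 4.

**All rounds.** Each round removes at least a $1/(16d^2)$ fraction of the uncovered mass. The algorithm therefore stops after $O(d^2\log(3/\eta))$ rounds, leaving mass at most $\eta$. Summing (6) over the disjoint newly covered regions gives $\mathbb E_\mu e_{r_{ij}}\le2\eta$.

**Merging.** At a fixed state, put $E_{ij}=\lambda_i-r_{ij}(\lambda_i+\lambda_j)$, and define $\hat E_{ij}$ in the same way from $\hat\lambda$. Then

$$\lambda_i\hat\lambda_j-\lambda_j\hat\lambda_i=E_{ij}(\hat\lambda_i+\hat\lambda_j)-\hat E_{ij}(\lambda_i+\lambda_j).$$

Summing the left side over $j\ne i$ gives $\lambda_i-\hat\lambda_i$. By optimality in (4),

$$\|\lambda-\hat\lambda\|_1\le\sum_{i\ne j}\big(|E_{ij}|+|\hat E_{ij}|\big)\le2\sum_{i\ne j}|E_{ij}|.$$

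Finally, $\omega|E_{ij}|=\omega|E_{ji}|=e_{r_{ij}}$ for $i<j$. Multiply by $\omega$ and take expectations. ∎

*Proof of Theorem 4.1.* We first show that $\omega(s)\ge\operatorname{sep}(s)$. Assume $\operatorname{sep}>0$. On the space of vectors $\sum_ja_j\pi_j$ with $\sum_ja_j=0$, the functional returning $a_i$ is well defined. Since $|a_i|\le\|a\|_1/2$, its norm with respect to $\ell_1$ is at most $1/(2\operatorname{sep})$.

By Hahn–Banach, it is represented by some $f_i$ with $\|f_i\|_\infty\le1/(2\operatorname{sep})$. Hence $\mathbb E_{\pi_j}f_i=\mathbf 1\{i=j\}+c_i$ for a constant $c_i$. Taking $j\ne i$ shows that $|c_i|\le1/(2\operatorname{sep})$. Thus $z_i=\operatorname{sep}\cdot(f_i-c_i)$ is feasible in (1) with $\omega=\operatorname{sep}$.

Coupling the two policies until their first different token gives

$$\mathrm{TV}(P^{\pi^*},P^{\hat\pi})\le T\,\mathbb E_\mu\mathrm{TV}\big(\pi^*(\cdot\mid s),\hat\pi(\cdot\mid s)\big)\le\frac T2\,\mathbb E_\mu\big[\operatorname{diam}\cdot\|\hat\lambda-\lambda\|_1\big]. \tag{7}$$

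By Lemma B.2, states with $\operatorname{diam}\le\kappa\operatorname{sep}$ contribute at most $2T\kappa n^2\eta$. On the other states, use $\|\hat\lambda-\lambda\|_1\le2$. Taking $\eta=\varepsilon/(4T\kappa n^2)$ and failure probability $\varepsilon/2$ proves the softmax case.

The time and sample bounds do not depend on $W$. Since the state space is finite, both sides of the guarantee are continuous in the gate. Passing to the limit proves the argmax case. ∎

### B.2 Statement and Proof of the Reduction

Constants in this subsection may depend on the fixed experts.

**Theorem B.3.** Fix confounded experts. For all large $m$ and $m^9\le q\le2^m$, there are softmax teachers and prompt distributions indexed by $\theta\in\{-m,\dots,m\}^m$. They share a feature map and have $d=\Theta(m^2)$, $b=O(\log q)$ and $T=m^5$.

Any learner using $N$ demonstrations yields an LWE distinguisher with advantage at least

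$$\mathbb E\big[1-\mathrm{TV}(P^{\pi^*},P^{\hat\pi})\big]-\xi,\qquad \xi=O\big((N+1)m^7q^{-1/3}\big)+e^{-\Omega(m)}.$$

The expectation includes the secret. The distinguisher runs the learner once and performs $(N+1)\operatorname{poly}(m)$ further operations. If $|J|=1$, the teachers can be taken to be argmax routers.

*Proof.*

**Construction.** Set

$$Q=\lceil q^{1/3}\rceil,\qquad h=Q/q,\qquad M=4m^2,\qquad\Omega=[0,1)^m\times[-M+1,M).$$

Then $Q\ge m^3$ and $hQ\le8/Q$. Transform an input sample $(a,a_0)$, with entries in $\{0,\dots,q-1\}$, as follows.

1. Draw $u$ uniformly from $[0,1)^m$ and $\nu$ uniformly from $[0,h]$. Put $U=(a+u)/q$. Let $Z$ be the fractional part of $a_0/q+\nu$, plus a uniform integer in $\{-M,\dots,M-1\}$.
2. Draw $i\sim\alpha$, then $y\sim\pi_i$. Independently draw $R$ uniformly from $[1,1+1/Q]$. Put
$$C=(RU,\ RZ+8hi).$$
3. If $C\notin\Omega$, restart with a new input sample. Otherwise output $(c,y)$, where $c$ is $C$ rounded down coordinatewise to multiples of $1/q$.

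For large $m$ we have $8hn\le1$. Hence, for every $R$ and $i$, the preimage of $\Omega$ under step 2 lies inside the box $[0,1)^m\times[-M,M)$.

**Uniform inputs.** Because $h$ is a multiple of $1/q$, the pair $(U,Z)$ is uniform on this box. Given $(R,i,y)$, the density of $C$ on $\Omega$ is the constant $R^{-(m+1)}/(2M)$, which does not depend on $(i,y)$. So the output $y$ is independent of $c$ and has law $\bar\pi$. An attempt succeeds with probability $1-o(1)$.

**LWE inputs.** Fix the secret $\theta$, so that $\|\theta\|_1\le m^2$. Define

$$\ell(c)=c_{m+1}-\langle c_{1:m},\theta\rangle.$$

Modulo 1, we have $a_0/q=\langle U,\theta\rangle+(e-\langle u,\theta\rangle)/q$. The last term has magnitude at most $2m^2/q$. Since $\nu$ is uniform on an interval of length $h$, deleting that term changes the law of one attempt by at most $2m^2/Q$ in TV.

After this deletion, $(U,Z)$ has another description. Draw $U$ and $\nu$ uniformly, and draw $k$ uniformly from $\{-2M,\dots,2M\}$, all independently. Set $Z=\langle U,\theta\rangle+k+\nu$ and condition on $Z\in[-M,M)$. This gives the same law because exactly $2M$ values of $k$ satisfy the condition for every $(U,\nu)$.

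The event $C\in\Omega$ already implies $Z\in[-M,M)$. We may therefore work with independent $U,\nu,k$ and condition only on $C\in\Omega$. Before conditioning,

$$\big(C_{1:m},\ell(C)\big)=\big(RU,\ R(k+\nu)+8hi\big).$$

Compare this with the ideal experiment

$$\big(C_{1:m},\ell(C)\big)=\big(U,\ R(k+\nu)+8hi\,\mathbf 1\{k=0\}\big). \tag{8}$$

First replace $RU$ by $U$. Given the other variables, this costs $1-R^{-m}\le m/Q$ in TV.

Next fix $(U,i,y,k,\nu)$ with $k\ne0$. The variable $R(k+\nu)$ is uniform on an interval of length at least $1/(2Q)$. Removing the shift $8hi$ therefore costs at most $16hnQ\le128n/Q$. The two laws of $(C,y)$ are thus $O(m/Q)$ apart.

In (8), whenever $|k|\le M/2$ we have $|C_{m+1}|\le3m^2+1\le M-1$ for large $m$, so $C\in\Omega$. This happens with probability at least $1/4$. Conditioning on $C\in\Omega$ consequently increases the above TV errors by only a constant factor. An actual attempt succeeds with probability at least $1/5$.

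Let $\mathcal D_\theta$ be the law of $(c,y)$ obtained from (8) by conditioning and rounding. We have shown that the actual output is within $O(m^2/Q)$ of $\mathcal D_\theta$. For either kind of input, stopping after $O(m)$ attempts adds error at most $1/q$.

**Verification of the router.** Put $g(c)=\ell(c)/(8h)$. Rounding changes $\ell$ by at most $(m^2+1)/q\le h$. Under $\mathcal D_\theta$ there are two cases.

- If $k=0$, then $|g(c)-i|\le3/8$. We call such a point *central*. It determines $i$, and $y$ has conditional law $\pi_i$.
- If $k\ne0$, then $|g(c)|\ge(1-2h)/(8h)\ge n+1$ for large $m$. In this case $C$ is independent of $(i,y)$, so $y$ has conditional law $\bar\pi$.

Central points are never rejected in (8). Their probability is therefore

$$p\ge\frac1{4M+1}\ge\frac1{17m^2},$$

and their index has law $\alpha$.

Give expert $j\in J$ the score $\log\beta_j$. Give each expert $i\notin J$ the score

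$$K\Big(\tfrac14-(g(c)-i)^2\Big).$$

At a central point, its own index scores at least $7K/64$, and every other expert outside $J$ scores at most $-9K/64$. At a noncentral point, every expert outside $J$ scores at most $-3K/4$.

For a suitable $K=O(\log q)$, the softmax gate is within $1/q$ in TV of the point mass on $i$ in the first case, and of $\beta$ in the second. By (5), the routed token is within $1/q$ of its conditional law under $\mathcal D_\theta$. If $|J|=1$, the argmax gate gives that law exactly.

The scores are linear in the $d=\binom{m+3}{2}$ monomials of degree at most two in $c$. Let a prompt consist of $T=m^5$ independent points $c_1,\dots,c_T$ from the marginal of $\mathcal D_\theta$. Let $\phi(s_t)$ list the monomials of $c_t$. The teacher's demonstration law is then within $T/q$ of $\mathcal D_\theta^{\otimes T}$.

**From learning to distinguishing.** For $y$ in the support of $\bar\pi$, define the bounded function

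$$\psi(y,y')=\frac{\mathbf 1\{y=y'\}}{\bar\pi(y)}-\mathbf 1\{\bar\pi(y')>0\}.$$

For every $y'$, it has mean zero under $y\sim\bar\pi$. For independent $y,y'\sim\pi_i$ with $i\in I$, its mean is $\chi^2(\pi_i\|\bar\pi)$. Put

$$\vartheta=\frac1{34m^2}\sum_{i\in I}\alpha_i\,\chi^2(\pi_i\|\bar\pi).$$

This is $\Theta(m^{-2})$, because $I$ contains two different distributions.

The distinguisher builds $N+1$ demonstrations from its input and runs the learner on the first $N$, enforcing the learner's time bound. Let $(x,y)$ be the remaining demonstration. It draws $\hat y\sim\hat\pi(\cdot\mid x)$ and accepts if

$$S(y,\hat y):=\sum_{t=1}^T\psi(y_t,\hat y_t)\ge\vartheta T.$$

For uniform inputs, $y$ has law $\bar\pi^{\otimes T}$ and is independent of $\hat y$. Hoeffding's inequality bounds the acceptance probability by $e^{-\Omega(m)}$.

For LWE inputs, replace the training data by true demonstrations and the test pair by a draw from $\mathcal D_\theta^{\otimes T}$. This costs $O((N+1)Tm^2/Q)$ in TV.

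Let $y'$ be a second response from the conditional law of $\mathcal D_\theta^{\otimes T}$ given $x$, conditionally independent of $y$. The terms of $S(y,y')$ are independent and have mean at least $2\vartheta$. Hence $S(y,y')\ge\vartheta T$ except with probability $e^{-\Omega(m)}$.

Given $x$ and $\hat\pi$, couple $y'$ and $\hat y$ maximally, independently of $y$. They agree with probability at least $\mathbb E[1-\mathrm{TV}(P^{\pi^*},P^{\hat\pi})]-T/q$. Subtracting the errors proves the theorem. ∎

*Proof of Theorem 4.2.* Since $b=O(m)$, a polynomial-time learner uses $N\le m^{O(1)}$ demonstrations, with an exponent independent of $q$. Choose $r\ge9$ in Assumption 2.1 large enough that $\xi=o(1)$. Theorem B.3 gives average error $1-o(1)$, so for each $m$ some secret attains it.

Under subexponential LWE, a learner running in time $2^{m^c/10}$ gives a distinguisher running in time less than $2^{m^c}$, and $\xi=2^{-\Omega(m^c)}$. The second statement follows from $d=\Theta(m^2)$. ∎

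*Proof of Corollary 4.3.* First take $\zeta=0$, $I=\{1,2\}$ and $J=\{3\}$. Then $\vartheta=1/(34m^2)$.

Give terminal reward 1 exactly when the response matches the selected deterministic expert at every central position. The teacher has value 1. At every prefix, one of the tokens 0 and 1 is optimal, so global coverage holds with $\Delta=0$.

Use the same distinguisher. Except with probability $e^{-\Omega(m)}$, the test prompt has at least $3\vartheta T/2$ central positions. If $\hat y$ has reward 1, each contributes 1 to $S(y,\hat y)$.

Given $(x,\hat y)$, the remaining terms are independent, bounded and centered. Their sum is at least $-\vartheta T/2$, except with probability $e^{-\Omega(m)}$. The advantage is therefore at least the learner's average value minus $\xi$. As above, that value is $o(1)$.

For $\zeta>0$, keep the same gate and reward. The teacher still has value 1 and coverage is unchanged. The law of the training data moves by at most $\zeta NT$ in TV. Apply the preceding bound to the same learner run on the $\zeta=0$ data.

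It remains to check the condition number. We have $\operatorname{diam}=1$, and comparing $\pi_3$ with $(\pi_1+\pi_2)/2$ gives $\operatorname{sep}\le\zeta$. For $v=\sum_ia_i\pi_i$,

$$\|a\|_1\le|v_0|+|v_1|+2|a_3|\le2\|v\|_1/\zeta,$$

so $\operatorname{sep}\ge\zeta/2$. ∎

*Proof of Corollary 4.4.* The third row is the average of the first two. Under $\mathcal D_\theta$, the optimal error is $0.6-0.2p\le0.6-1/(85m^2)$. For uniform inputs, every hypothesis has error at least $0.6$. A hypothesis with excess error at most $1/(170m^2)$ therefore distinguishes the two cases using $m^5$ held-out samples. Choose $q$ as in the proof of Theorem 4.2. ∎

### B.3 Proof of Theorem 4.6

Probe a uniformly random position, so that the state has law $\mu$. We construct a signal satisfying (2).

**Separating the experts.** Draw independent $\xi_{ij}$ uniformly from $[-1,1]$, and put

$$f(y)=\frac1{n^2}\sum_{i<j}\xi_{ij}\operatorname{sign}\big(\pi_i(y\mid s)-\pi_j(y\mid s)\big),\qquad m_i=\mathbb E_{\pi_i}f.$$

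Then $|f|\le1$. Call $f$ *good* if $|m_i-m_j|\ge\gamma/n^4$ for all $i\ne j$.

Suppose $\operatorname{gap}(s)\ge\gamma$. Given the other coefficients, $m_i-m_j$ is uniform on an interval of length at least $4\gamma/n^2$. Each pair therefore fails with probability at most $1/(2n^2)$, and $f$ is good with probability at least $3/4$. If $f$ is not good, output $z=0$.

**Probing.** For good $f$, let $t_l=l\delta/(2n)$ for $l\in[n]$. Choose $l$ uniformly and submit $u=\log(1+t_lf)$. Since $|t_lf|\le\delta/2\le1/2$, we have $\|u\|_\infty\le\delta$.

Under this probe, expert $i$ emits $y$ with probability $\pi_i(y\mid s)(1+t_lf(y))/(1+t_lm_i)$. Therefore

$$\mathbb E\Big[\frac1{1+t_lf(y)}\ \Big|\ s,f,l\Big]=(B\lambda)_l,\qquad B_{li}=\frac1{1+t_lm_i}.$$

**Inversion.** Cauchy's determinant formula gives

$$|\det B|=\frac{\prod_{l<l'}|t_l-t_{l'}|\ \prod_{i<i'}|m_i-m_{i'}|}{\prod_{l,i}(1+t_lm_i)}>0.$$

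The same formula holds for every minor. An entry of $B^{-1}$ thus has $2n-1$ factors $1+t_lm_i$ in its numerator. Its denominator has $n-1$ differences of the $t$'s and $n-1$ differences of the $m$'s. Its magnitude is at most

$$\Gamma=4^n\Big(\frac{2n^5}{\gamma\delta}\Big)^n.$$

Output

$$z_i=\frac{(B^{-1})_{il}}{2\Gamma\,(1+t_lf(y))}\in[-1,1].$$

Averaging over $y$, $l$ and $f$ gives (2) with $\omega(s)=\Pr(f\text{ is good}\mid s)/(2n\Gamma)$. This is at least $3/(8n\Gamma)$ whenever $\operatorname{gap}(s)\ge\gamma$.

By Lemma B.2, such states contribute at most $\tfrac{16}3Tn^3\Gamma\eta$ to (7). The other states contribute at most the last term in the theorem. Take $\eta=\varepsilon/(12Tn^3\Gamma)$ and failure probability $\varepsilon/2$. The argmax case follows by the same limit as in Theorem 4.1. ∎
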